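# Smoothed LPBoost: Tight Iteration Bounds for Dual Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** LPBoost, like every column generation method, can be stabilized in two ways. One can regularize its linear program, or one can leave the program alone and send the oracle an average of its past solutions. The second technique, dual smoothing, is standard in column generation codes, but to our knowledge it has had no iteration bound. We determine what it can achieve.

Consider $N$ examples, capping parameter $\nu$ and accuracy $\epsilon$. If the oracle only guarantees a lower bound on the edge, then averaging with harmonic weights takes $(N/\nu)^{2/\epsilon+o(1)}$ iterations. No averaging rule has a smaller exponent, whichever LP solver is used. If the oracle maximizes the edge, then random weights take $\tilde O(N/\epsilon^6)$ iterations, and adaptively chosen weights take $O(N^2\ln^3\frac N\epsilon)$. For the hard margin, the dependence on $N$ in both bounds is optimal up to logarithms. So for dual smoothing the two standard oracles of boosting are exponentially far apart.

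## 1 Introduction

A boosting algorithm sends distributions on $N$ examples to an oracle and combines the base hypotheses that come back. LPBoost [6] obtains each distribution from a linear program, which minimizes the largest edge of the hypotheses received so far. This is column generation or, in the dual, Kelley's cutting plane method. The solutions of the program jump around, and convergence can be slow [19, 14].

Warmuth, Glocer and Vishwanathan [20] asked what must be added to linear programming to obtain good iteration bounds. Their answer was a relative entropy term in the objective, which gives $O(\frac1{\epsilon^2}\ln\frac N\nu)$ iterations. They also distinguished a *strong* oracle, which maximizes the edge, from a *weak* oracle, which only guarantees an edge $g$. They noted that the strong oracle often converges faster in practice, although no better bound was known for it.

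Column generation has another widely used remedy. The linear program is kept as it is, and the oracle receives a convex combination of the solutions found so far. Wentges [21] mixes the newest solution with the best previous query, Neame [12] uses a geometric moving average, and in-out separation [2] is the cutting plane version. The mixing weights can be tuned automatically [16] or learned [18]. We call any way of choosing the convex combination a *smoothing rule*. The analyses we know prove convergence and control the runs of queries that yield no useful column. They do not bound the number of iterations in terms of $N$ and $\epsilon$.

Can smoothing replace regularization, and which weights are best? For the hard margin, our upper and lower bounds give the following iteration counts for the best smoothing rule.

| | weak oracle | strong oracle |
|---|---|---|
| $\epsilon<1/4$ fixed | $N^{2/\epsilon\pm o(1)}$ | $\tilde\Theta(N)$ |
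| $\epsilon=1/N$ | $2^{\Omega(N^{1/4})}$ | $\tilde\Theta(N^2)$ |

The rules that achieve the first row have no parameters and never look at the hypotheses. The lower bounds hold for all rules, including randomized ones with unlimited computation, and for all LP solvers.

Three conclusions follow. With the strong oracle, unmodified linear programming plus averaging needs a number of iterations polynomial in $N$ and $\ln\frac1\epsilon$. With the weak oracle, which corresponds to heuristic pricing in column generation, no rule is polynomial even in $N$ and $\frac1\epsilon$. With either oracle, no rule attains the logarithmic dependence on $N$ that regularization gives.

The closest earlier analysis is that of Assos et al. [1]. They bound a double oracle method by the length of a triangular pattern of payoffs, and they bound that length by an exponential in $1/\epsilon^2$. Our weak oracle bounds also rest on such patterns. We need no inner optimization to produce them, and we find the exact exponent $2/\epsilon$. Halbey, Welzel and Pokutta [7] minimize a convex function while querying only in the convex hull of the answers of a linear minimization oracle. Their algorithm chooses the linear objectives, whereas a smoothing rule must take the solutions it is given.

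Several of our tools are borrowed. Testing a triangular matrix against the Hilbert kernel is classical [9]. The analysis of random weights follows the pattern of Follow the Perturbed Leader [8], and randomly reweighted histories appear in sampled fictitious play [10]. The lower bounds use prefix hashing from communication protocols for comparing integers [11], and Hadamard matrices as suggested in [15]. Methods that also add a subgradient direction [16] or a predicted point [3] leave the convex hull, and our lower bounds do not cover them.

**Outline:** Section 2 defines the setting and the algorithm. Section 3 proves the iteration bound for the weak oracle, and Section 4 proves the two bounds for the strong oracle. Section 5 contains the lower bounds, and Section 7 concludes after a summary of consequences in Section 6.

## 2 The Boosting Setting and Smoothed LPBoost

We use the notation of [20]. There are $N\ge2$ labeled examples $(x_n,y_n)$. A hypothesis $h\in\mathcal H$ is identified with the vector $\mathbf u^h\in[-1,1]^N$ given by $u^h_n=y_nh(x_n)$, and the set of these vectors is compact. The *edge* of $h$ on a distribution $\mathbf d$ in the simplex $\mathcal S^N$ is $\mathbf u^h\cdot\mathbf d$.

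Fix $\nu\in[1,N]$ and $\epsilon\in(0,1]$, and write $R=N/\nu$. After receiving $\mathbf u^1,\dots,\mathbf u^t$, LPBoost solves

$$P^t_{\rm LP}=\min_{\mathbf d\in\mathcal S^N,\ \mathbf d\le\frac1\nu\mathbf 1}\ \max_{q\le t}\ \mathbf u^q\cdot\mathbf d. \tag{1}$$

By duality, $P^t_{\rm LP}$ is the largest soft margin of a convex combination of these hypotheses. The case $\nu=1$ is the hard margin. Let $P_{\rm LP}$ be the value of (1) for all of $\mathcal H$.

Let $\mathbf p^t$ be the minimizer of (1) that the solver returns. Since the values $P^t_{\rm LP}$ are nondecreasing,

$$\mathbf u^q\cdot\mathbf p^s\le P^T_{\rm LP}\qquad\text{for }1\le q\le s\le T. \tag{2}$$

---

**Algorithm 1.** Smoothed LPBoost

1. **Input:** the examples, $\epsilon$, $\nu$, and a smoothing rule.
2. **Initialize:** $\mathbf p^0$ to the uniform distribution.
3. **Do for** $t=1,2,\dots$
   - (a) The rule chooses weights $\alpha_0,\dots,\alpha_{t-1}\ge0$ with sum 1. Send $\mathbf d^{t-1}=\sum_{s<t}\alpha_s\mathbf p^s$ to the oracle and receive $\mathbf u^t$.
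   - (b) Solve (1) to obtain $\mathbf p^t$ and $P^t_{\rm LP}$.
   - (c) Set $\delta^t=\min_{q\le t}\mathbf u^q\cdot\mathbf d^{q-1}-P^t_{\rm LP}$. **If** $\delta^t\le\epsilon$ **then** break.
4. **Output:** a combination of the received hypotheses with soft margin $P^t_{\rm LP}$.

---

LPBoost is the rule $\alpha_{t-1}=1$. In general the weights may be random and may depend on everything seen so far.

**Assumption on the oracle:** A *weak* oracle returns a hypothesis with edge at least $g$, where $g$ is unknown to the algorithm. A *strong* oracle returns a hypothesis of maximum edge, and so it has the guarantee $g=P_{\rm LP}$.

**Stopping criterion:** Since $\delta^t\ge g-P^t_{\rm LP}$, the output has soft margin at least $g-\epsilon$. Our upper bounds control the observable quantity $\delta^t$, for any solver. When we bound $\delta^T$ for a given $T$, we ignore the break. Our lower bounds control $g-P^t_{\rm LP}$, so they hold for any stopping criterion.

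## 3 Iteration Bound for the Weak Oracle

The *harmonic rule* uses, at iteration $t$, the weights

$$\alpha_s=\frac1{H_t}\cdot\frac1{t-s-\frac12},\qquad\text{where }H_t=\sum_{j=1}^t\frac1{j-\frac12}.$$

The hypothesis $\mathbf u^t$ then has a large edge on the harmonic average of the past solutions. By (2), it has a small edge on every future solution. The difference between past and future is a discrete Hilbert transform, and the Hilbert transform of a bounded sequence is rarely large. The next lemma adapts Zygmund's proof of this fact [22].

**Lemma 1.** *Let $u_1,\dots,u_T\in[-1,1]$ and $b_s=\sum_{t=1}^T\frac{u_t}{t-s-1/2}$. There is an absolute constant $C_0$ such that for $0<\lambda<\frac12$,*

$$\frac1{T+1}\sum_{s=0}^Te^{\lambda b_s}\le\frac{C_0}{\cos\lambda\pi}.$$

*Proof.* On the upper half-plane define

$$F(z)=\sum_{t=1}^Tu_t\int_{t-1/2}^{t+1/2}\frac{d\tau}{\tau-z}.$$

Then $|F(z)|\le T/\operatorname{Im}z$ and $|\operatorname{Im}F(z)|\le\int_{\mathbb R}\frac{\operatorname{Im}z}{|\tau-z|^2}\,d\tau=\pi$. So $\operatorname{Re}e^{\lambda F}$ is bounded and harmonic on $\operatorname{Im}z\ge1$, and it is at least $e^{\lambda\operatorname{Re}F}\cos\lambda\pi>0$.

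Put $L=T+1$ and apply the Poisson formula for this half-plane at the point $i(1+L)$. The kernel $\frac{L}{\pi(x^2+L^2)}$ is at least $\frac1{2\pi L}$ on $[0,L]$. Therefore

$$\frac{\cos\lambda\pi}{2\pi L}\int_0^Le^{\lambda\operatorname{Re}F(x+i)}\,dx\le\big|e^{\lambda F(i(1+L))}\big|\le e^{1/2}.$$

It remains to show that $|\operatorname{Re}F(x+i)-b_s|=O(1)$ for $x\in[s,s+1]$. Let $r(w)=w/(1+w^2)$ and $j=t-s-\frac12$. The coefficient of $u_t$ in $\operatorname{Re}F(x+i)$ is an average of values $r(w)$ with $|w-j|\le1$. We have $|r'(w)|\le1/(1+w^2)$ and $|r(j)-1/j|\le|j|^{-3}$. So this coefficient differs from $1/j$ by $O(j^{-2})$, and these errors have a bounded sum over the half-integers $j$. □

The relative entropy $\Delta$ plays no part in the algorithm, but it enters the proof of the bound.

**Theorem 1.** *There is an absolute constant $C$ such that the harmonic rule satisfies*

$$\delta^T\ln T\le2\ln\big(CR\ln(eR)\big)$$

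*for every weak oracle and every $T$. Hence it stops within $\big\lceil(CR\ln(eR))^{2/\epsilon}\big\rceil$ iterations.*

*Proof.* We may assume $\delta^T>0$. Consider

$$S=\sum_{t=1}^T\sum_{s=0}^T\frac{\mathbf u^t\cdot\mathbf p^s}{t-s-\frac12}.$$

For fixed $t$, the terms with $s<t$ sum to $H_t\,\mathbf u^t\cdot\mathbf d^{t-1}$. By (2), the other terms sum to at least $-H_{T+1-t}P^T_{\rm LP}$. Since $H_t\ge\ln t$,

$$S\ge\delta^T\sum_{t=1}^TH_t\ge\delta^T\,T(\ln T-1)\ge\delta^T(T+1)(\ln T-2). \tag{3}$$

Now write $S=\sum_s\mathbf p^s\cdot\mathbf b^s$, where $\mathbf b^s=\sum_t\mathbf u^t/(t-s-\frac12)$. Capping gives $\Delta(\mathbf p^s,\mathbf p^0)\le\ln R$. By the variational formula for the relative entropy,

$$\lambda\,\mathbf p^s\cdot\mathbf b^s\le\ln R+\ln\frac1N\sum_ne^{\lambda b^s_n}.$$

Average over $s$, use concavity of the logarithm, and apply Lemma 1 to each coordinate $n$. This gives

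$$\frac S{T+1}\le\frac1\lambda\ln\frac{C_0R}{\cos\lambda\pi}.$$

Let $\Lambda=\ln(eR)$ and $\lambda=\frac{\Lambda}{2(\Lambda+1)}$. Then $\frac1\lambda=2+\frac2\Lambda$ and $\cos\lambda\pi\ge\frac1{\Lambda+1}$, so the right side is at most $2\ln(R\Lambda)+O(1)$. Combine this with (3) and $\delta^T\le2$. □

When $\nu$ is a fixed fraction of $N$, the bound does not depend on the number of examples. Theorem 4 will show that the constant 2 in the exponent cannot be lowered.

## 4 Iteration Bounds for the Strong Oracle

A strong oracle returns a subgradient of

$$f(\mathbf z)=\max_{h\in\mathcal H}\mathbf u^h\cdot\mathbf z,\qquad\mathbf z\in\mathbb R^N.$$

This function is convex, positively homogeneous and 1-Lipschitz for $\|\cdot\|_1$. Both rules in this section exploit the fact that a new LP solution is usually close to a linear combination of old ones with small coefficients. The following standard lemma quantifies this (compare [5, Ch. 11]). We write $\|\mathbf x\|_{A^{-1}}^2=\mathbf x^\top A^{-1}\mathbf x$.

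**Lemma 2.** *Let $\mathbf a_1,\dots,\mathbf a_m\in\mathbb R^n$ and $A_j=\frac1nI+\sum_{i\le j}\mathbf a_i\mathbf a_i^\top$.*

*(a) Every $\mathbf x$ can be written as $\sum_ic_i\mathbf a_i+\boldsymbol\rho$ with $\|\mathbf c\|_2^2+\|\boldsymbol\rho\|_1^2\le\|\mathbf x\|^2_{A_m^{-1}}$.*

*(b) $\sum_j\ln\big(1+\|\mathbf a_j\|^2_{A_{j-1}^{-1}}\big)\le n\ln\big(1+\sum_j\|\mathbf a_j\|_2^2\big)$.*

*Proof.* For (a), take $c_i=\mathbf a_i^\top A_m^{-1}\mathbf x$ and $\boldsymbol\rho=\frac1nA_m^{-1}\mathbf x$. Then $\|\mathbf c\|_2^2+n\|\boldsymbol\rho\|_2^2=\|\mathbf x\|^2_{A_m^{-1}}$. The left side of (b) equals $\ln\det(nA_m)$, which is at most $n\ln\operatorname{tr}A_m$. □

**Random weights:** At iteration $t$ the *random rule* draws fresh independent $\xi_0,\dots,\xi_{t-1}$ from the Gamma density $\frac12\xi^2e^{-\xi}$ and uses $\alpha_s=\xi_s/\sum_{s'}\xi_{s'}$. In other words, the weights are Dirichlet$(3,\dots,3)$.

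For the analysis, let $\mathbf z_t=\sum_{s<t}\xi_s\mathbf p^s$, where the $\xi_s$ are auxiliary copies independent of the run. The expectation $\mathbb E_\xi$ is over these copies only. Put

$$A_t=\tfrac1NI+\sum_{s<t}\mathbf p^s(\mathbf p^s)^\top,\qquad\ell_t=\min\big(1,\|\mathbf p^t\|_{A_t^{-1}}\big).$$

Lemma 2(b) and the Cauchy–Schwarz inequality give

$$\sum_{t<T}\ell_t\le\sqrt{2TN\ln(1+T)}. \tag{4}$$

**Lemma 3.** *If $\psi:\mathbb R^N\to[-1,1]$ is 2-Lipschitz for $\|\cdot\|_1$ and $\tau\ge0$, then*

$$\big|\mathbb E_\xi\,\psi(\mathbf z_t+\tau\mathbf p^t)-\mathbb E_\xi\,\psi(\mathbf z_t)\big|\le3(\tau+1)\ell_t.$$

*Proof.* This is trivial if $\ell_t=1$. Otherwise Lemma 2(a) gives $\tau\mathbf p^t=\sum_{s<t}c_s\mathbf p^s+\boldsymbol\rho$, with $\|\mathbf c\|_2$ and $\|\boldsymbol\rho\|_1$ at most $\tau\ell_t$. Removing $\boldsymbol\rho$ changes $\psi$ by at most $2\tau\ell_t$.

What remains is a shift of $\boldsymbol\xi$ by $\mathbf c$. The joint density $\pi$ of $\boldsymbol\xi$, extended by zero, is continuously differentiable. Its scores $2/\xi_s-1$ are independent, with mean 0 and variance 1. So the $L_1$ distance between $\pi$ and its shift is at most $\int|\mathbf c\cdot\nabla\pi|\le\|\mathbf c\|_2\le\tau\ell_t$. □

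**Theorem 2.** *With a strong oracle, the random rule has $\mathbb E\,\delta^T\le\epsilon$ for some $T=O\big(\frac N{\epsilon^6}\ln^3\frac N\epsilon\big)$.*

*Proof.* Let $\Phi_t=\mathbb E_\xi f(\mathbf z_t)$, so that $\Phi_0=0$. A sum of independent Gamma variables of equal scale is independent of their normalized vector. Hence $\mathbb E\,\Phi_T=3T\,\mathbb E[\mathbf u^T\cdot\mathbf d^{T-1}]$, and

$$3T\,\mathbb E\,\delta^T\le\mathbb E\sum_{t<T}\big(\Phi_{t+1}-\Phi_t-3P^T_{\rm LP}\big). \tag{5}$$

Each summand is at most 6. Fix an integer $k\ge1$. We bound the summands with $t\ge k$ more carefully.

For $\mathbf p\in\mathcal S^N$, let $\psi_{\mathbf p}(\mathbf z)=f(\mathbf z)-f(\mathbf z-\mathbf p)$. Lemma 3 applies to this function. By convexity,

$$f(\mathbf z+\xi\mathbf p)-f(\mathbf z)\le\xi\,\psi_{\mathbf p}\big(\mathbf z+(\xi+1)\mathbf p\big).$$

With Lemma 3 this gives $\Phi_{t+1}-\Phi_t\le3\,\mathbb E_\xi\psi_{\mathbf p^t}(\mathbf z_t)+O(\ell_t)$. The same lemma shows that replacing $\mathbf z_{q+1}$ by $\mathbf z_q$ changes $\mathbb E_\xi\psi_{\mathbf p^t}$ by $O(\ell_q)$. So for every $q$ in the window $W_t=\{t-k+1,\dots,t\}$,

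$$\Phi_{t+1}-\Phi_t\le3\,\mathbb E_\xi\psi_{\mathbf p^t}(\mathbf z_q)+O\Big(\sum_{q'\in W_t}\ell_{q'}\Big). \tag{6}$$

Now we use that the oracle is strong. Let $\mathbf z$ be the unnormalized query of iteration $q$. Then $f(\mathbf z)=\mathbf u^q\cdot\mathbf z$, so $\psi_{\mathbf p}(\mathbf z)\le\mathbf u^q\cdot\mathbf p$ for all $\mathbf p$. Let $\bar{\mathbf u}^q$ be the conditional expectation of $\mathbf u^q$ given the history before the $q$th draw. Then

$$\mathbb E_\xi\psi_{\mathbf p}(\mathbf z_q)\le\bar{\mathbf u}^q\cdot\mathbf p.$$

By continuity, this holds almost surely for all $\mathbf p$ at once, and so it holds for $\mathbf p=\mathbf p^t$. Averaging (6) over $q\in W_t$ and using (2), we get

$$\Phi_{t+1}-\Phi_t-3P^T_{\rm LP}\le3\Big\|\frac1k\sum_{q\in W_t}(\bar{\mathbf u}^q-\mathbf u^q)\Big\|_\infty+O\Big(\sum_{q\in W_t}\ell_q\Big).$$

The vectors $\bar{\mathbf u}^q-\mathbf u^q$ are martingale differences. By Hoeffding's lemma, the expected norm is at most $\sqrt{2\ln(2N)/k}$. Each $q$ lies in at most $k$ windows, so (4) and (5) give

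$$\mathbb E\,\delta^T\le O\left(\sqrt{\frac{\ln(2N)}k}+k\sqrt{\frac{N\ln(1+T)}T}\right).$$

Take $k$ to be a large constant times $\epsilon^{-2}\ln(2N)$, and then take $T$ as stated. □

**Adaptive weights:** To make the dependence on $1/\epsilon$ logarithmic, we choose the weights by a regularized search. For $\mathbf x=(\mathbf z,\tau)\in\mathbb R^{N+1}$, let $G(\mathbf x)=f(\mathbf z)-\tau$. Let $\widehat G\le G$ be the same function with the maximum restricted to the hypotheses received so far. Both are sublinear and 1-Lipschitz for $\|\cdot\|_1$. For a vector $\mathbf v$, put $\phi(\mathbf v)=\sum_iv_i(2-v_i)$.

We use the following known result ([17]; see also [4, Ch. 2]). There is a deterministic method whose input is a box in $\mathbb R^m$, a number $V\ge1$, and a value and subgradient oracle for a convex function $J$ with $|J|\le V$ on the box. It queries $O(m\ln(2mV))$ points of the box, and the best of them is within $\frac1{16}$ of the minimum.

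---

**Algorithm 2.** The adaptive rule

1. **Initialize:** query $\mathbf p^0$ and set $L=\emptyset$.
2. **Do for** stages $j=1,2,\dots$
   - (a) Let $\mathbf x^j=(\mathbf p^t,P^t_{\rm LP})$ be the current solution and value of (1).
   - (b) With $A=\frac1{N+1}I+\sum_{i\in L}\eta_i^2\,\mathbf x^i(\mathbf x^i)^\top$, set $\eta_j=1/(8\|\mathbf x^j\|_{A^{-1}})$. Then add $j$ to $L$.
   - (c) Apply the method above to
   $$J(\mathbf v)=G\Big(\sum_{i\le j}v_i\eta_i\mathbf x^i\Big)-\phi(\mathbf v),$$
   where $v_i\in[0,2]$ for $i\in L$ and the other $v_i$ keep their values. Let $\mathbf v$ be the best point queried, and let $J_j=J(\mathbf v)$.
   - (d) Remove from $L$ every $i$ with $v_i\notin(\frac18,\frac{15}8)$.

---

One evaluation of $J$ and a subgradient is one iteration of Algorithm 1, with weights proportional to $v_i\eta_i$. If all these weights vanish, no call is needed, because $\mathbf u^1$ supplies a subgradient. A valid bound in step (c) is

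$$V=j+4\sum_{i\in L}\eta_i+2\sum_{i\notin L}v_i\eta_i.$$

**Lemma 4.** *With $J_0=0$, we have $J_j\le J_{j-1}-\frac12$ for all $j\ge1$.*

*Proof.* Consider the end of stage $j-1$, and let $\mathbf x=\sum_{i<j}v_i\eta_i\mathbf x^i$. Let $\widehat J$ be the objective of that stage with $\widehat G$ in place of $G$. Every value and subgradient that the method saw is also valid for $\widehat J$. The method is deterministic, so its guarantee applies to $\widehat J$ as well (compare the certificates of [13]). Therefore

$$\widehat J\ge J_{j-1}-\tfrac1{16}\quad\text{on the box}. \tag{7}$$

For $j=1$ this holds trivially.

By Lemma 2(a), $\eta_j\mathbf x^j=\sum_{i\in L}c_i\eta_i\mathbf x^i+\boldsymbol\rho$, with $\|\mathbf c\|_2$ and $\|\boldsymbol\rho\|_1$ at most $\frac18$. By step (d), both $\mathbf v+\mathbf c$ and $\mathbf v-\mathbf c$ lie in the box. Since $\mathbf x^j$ solves the linear program, $\widehat G(\mathbf x^j)=0$. So (7) and sublinearity give

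$$G(\mathbf x)-\phi(\mathbf v)-\tfrac1{16}\le\widehat G(\mathbf x+\eta_j\mathbf x^j-\boldsymbol\rho)-\phi(\mathbf v+\mathbf c)\le G(\mathbf x)+\tfrac18-\phi(\mathbf v+\mathbf c).$$

Thus $\phi(\mathbf v+\mathbf c)\le\phi(\mathbf v)+\frac3{16}$. As $\phi$ is quadratic,

$$\phi(\mathbf v-\mathbf c)=2\phi(\mathbf v)-2\|\mathbf c\|_2^2-\phi(\mathbf v+\mathbf c)\ge\phi(\mathbf v)-\tfrac7{32}.$$

The point $(\mathbf v-\mathbf c,1)$ is feasible in stage $j$, and its value is

$$G(\mathbf x+\boldsymbol\rho)-\phi(\mathbf v-\mathbf c)-1\le J_{j-1}+\tfrac18+\tfrac7{32}-1.$$

Step (c) loses at most $\frac1{16}$ more, so $J_j\le J_{j-1}-\frac{19}{32}$. □

**Theorem 3.** *With a strong oracle, the adaptive rule stops after $O(N\ln\frac N\epsilon)$ stages and $O(N^2\ln^3\frac N\epsilon)$ iterations.*

*Proof.* Suppose that $\delta^t>\epsilon$ at the end of stage $j$. Let $m=|L|$ and $W=\sum_iv_i\eta_i$. If $W>0$, the distribution belonging to $\mathbf v$ has been queried, so its maximum edge exceeds $P^t_{\rm LP}+\epsilon$. The last coordinate of each $\mathbf x^i$ is at most $P^t_{\rm LP}$. Hence $G(\sum_iv_i\eta_i\mathbf x^i)\ge\epsilon W$, and this also holds when $W=0$.

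An index in $L$ contributes at most 1 to $\phi(\mathbf v)$, and any other index contributes less than $\frac14$. By Lemma 4,

$$\epsilon W+\frac j2\le\phi(\mathbf v)\le m+\frac j4.$$

So $j\le4m$ and $W\le m/\epsilon$. It follows that $\eta_i\le8m/\epsilon$ for all $i\in L$.

Indices never return to $L$. So when a present member $i$ was added, all earlier present members occurred in the matrix $A$ of step (b). Deleting the other terms from $A$ can only increase the norm $\|\eta_i\mathbf x^i\|_{A^{-1}}=\frac18$. Since $\|\mathbf x^i\|_2^2\le2$, Lemma 2(b) gives

$$m\ln\tfrac{65}{64}\le(N+1)\ln\big(1+128m^3/\epsilon^2\big).$$

Therefore $m$ and $j$ are $O(N\ln\frac N\epsilon)$.

Finally, $\|\mathbf x^{j+1}\|_2^2\ge1/N$ implies $\eta_{j+1}^2\le N(1+2\sum_{i\in L}\eta_i^2)$. So in every stage $V$ is polynomial in $N/\epsilon$, and step (c) takes $O(N\ln^2\frac N\epsilon)$ iterations. □

The proof uses the stopping test only at the ends of stages. It is therefore enough to solve one linear program per stage.

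## 5 Lower Bounds for All Smoothing Rules

In this section $\nu$ is an integer that divides $N$. It suffices to treat the case $\nu=1$, $N=R$. Indeed, if every example is repeated $\nu$ times, then the capped distributions induce exactly all distributions on the $R$ groups.

The first two lemmas let the oracle control the solutions of (1). Given a list of linear functions, the *lexicographic solver* chooses among the optimal solutions by minimizing these functions in order, and then the coordinates in order.

**Lemma 5.** *Let $\mathcal H$ be finite, fix a lexicographic solver, and let $\kappa>0$. There is a vector $\mathbf c$ with $\|\mathbf c\|_\infty\le\kappa$ that has the following property. After each $\mathbf u$ is replaced by $(\mathbf u+\mathbf c)/(1+\kappa)$, the program (1) has a unique solution for every nonempty subset of $\mathcal H$. This solution is the one that the lexicographic solver returned before the replacement.*

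*Proof.* Let $\mathbf l_1,\mathbf l_2,\dots$ be the list, including the coordinates, and take $\mathbf c=\sum_i\tau^i\mathbf l_i$. Up to scaling, the replacement adds $\mathbf c\cdot\mathbf d$ to the objective of (1). There are finitely many subsets, and for each of them the epigraph of the old objective has finitely many vertices. For small $\tau>0$, the new objective orders these vertices first by the old objective and then lexicographically. □

The replacement changes every edge by at most $2\kappa$, and it preserves the order of the edges on every distribution. So a lower bound with a gap strictly above $\epsilon$ for one lexicographic solver gives a lower bound for all solvers.

**Lemma 6.** *Let $K\subseteq\mathcal S^n$ be defined by $M$ linear inequalities, let $\theta\in[-\frac35,0]$, and let a list of hypotheses on $n$ examples be given. If $N\ge5(n+M)$, one can extend these hypotheses to $N$ examples and put $M+1$ new ones at the front of the list so that the following hold.*

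*(a) All hypotheses have the same edge on $\mathbf p^0$, and it is at least $\frac35$.*

*(b) For $i\le M$, the program for the first $i$ hypotheses has a unique solution. All later hypotheses have edge 1 on it.*

*(c) Let $U$ be a set of the given hypotheses for which $V_U=\{\mathbf d\in K:\mathbf u\cdot\mathbf d\le\theta\text{ for all }\mathbf u\in U\}$ is nonempty. The program for $U$ and the $M+1$ new hypotheses has value $\theta$ and solution set $V_U$.*

*Proof.* Write the inequalities as $\mathbf b^i\cdot\mathbf d\le0$ with $\|\mathbf b^i\|_\infty\le\frac1{10}$, and put $\mathbf b^{M+1}=\mathbf 0$. On the original examples, the $i$th new hypothesis is $\theta\mathbf 1+\mathbf b^i$.

Add $M$ dummy examples. On dummy $j$, the $i$th new hypothesis equals 1 if $j<i$, and $-1+\frac j{4M}$ if $j\ge i$. The given hypotheses equal 1 on all dummies.

The remaining $N-n-M$ examples are padding. If the entries of a hypothesis defined so far sum to $\Sigma$, give it the value $\frac34-\frac{\Sigma}{N-n-M}\in[\frac12,1]$ on the padding. This proves (a).

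For $i\le M$, the $i$th hypothesis has its unique smallest entry at dummy $i$, and the earlier hypotheses have the same entry there. So the point mass on dummy $i$ is the unique solution, which proves (b).

Hypothesis $M+1$ has edge at least $\theta$, with equality exactly on the distributions supported on the original examples. On such a distribution, the first $M$ hypotheses all have edge at most $\theta$ if and only if it lies in $K$. This proves (c). □

We now make the solutions of (1) count through all $k$-digit numbers in base $B$, using only about $B^a$ examples. The strings $s\in\{0,\dots,B-1\}^k$ are ordered lexicographically.

**Lemma 7.** *Let $1\le a<k$ and $B\ge2$ be integers, let $\beta\in(0,1)$, and put $\gamma=(1-\beta)a/k$. For some $n=O(k^4\beta^{-2}(2B)^a\ln B)$, there exist a polytope $K\subseteq\mathcal S^n$ with $O(n)$ inequalities, a list of linear functions, points $\mathbf q^s\in K$, and hypotheses $\mathbf u^s$ for $s\ne0$, such that:*

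*(a) $\mathbf u^s\cdot\mathbf q^{s'}\ge\gamma$ if $s'<s$, and $\mathbf u^s\cdot\mathbf q^{s'}\le-\gamma$ if $s'\ge s$;*

*(b) $\mathbf q^s$ is the lexicographic minimizer on $\{\mathbf d\in K:\mathbf u^{s'}\cdot\mathbf d\le-\gamma\text{ for }0<s'\le s\}$.*

*Proof. Hash functions.* Let $m=\lceil2k^2\beta^{-2}\ln(4kB^{2k})\rceil$. For $i\le m$ and $j\le k$, choose independent uniformly random functions $\chi_{ij}:\{0,\dots,B-1\}\to\{\pm1\}$. Let $\sigma_{ij}(s)=\prod_{l<j}\chi_{il}(s_l)$.

If $s$ and $s'$ differ before position $j$, then the products $\sigma_{ij}(s)\sigma_{ij}(s')$ for $i\le m$ are independent uniform signs. By Hoeffding's inequality and a union bound, we can fix the functions so that for all such $s,s',j$,

$$\Big|\frac1m\sum_i\sigma_{ij}(s)\sigma_{ij}(s')\Big|\le\frac\beta k. \tag{8}$$

*Examples.* A *window* is one of the $k$ sets of $a$ cyclically consecutive positions. Each position lies in $a$ windows. For every $i\le m$ and every window $W$, there is a *block* $(i,W)$. It contains one example for each record $(c_j,\sigma_j)_{j\in W}$ of digits and signs. Thus $n=mk(2B)^a$. In block $(i,W)$, the distribution $\mathbf q^s$ puts mass $\frac1{mk}$ on the record $(s_j,\sigma_{ij}(s))_{j\in W}$.

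*The polytope.* Write $\Pr_{i,W}$ for $mk$ times the mass of an event in block $(i,W)$. The polytope $K$ is defined by three groups of constraints.

1. Every block has mass $\frac1{mk}$.
2. The digit $c_j$ has the same law $\pi_j$ in all blocks whose window contains $j$.
3. The sign $\sigma_1$ equals $+1$ with probability 1 in all blocks whose window contains 1. For $j<k$, all $i,c,\sigma$, and all windows $W\ni j$ and $W'\ni j+1$,
$$\Pr\nolimits_{i,W'}[\sigma_{j+1}=\sigma\chi_{ij}(c)]\ge\Pr\nolimits_{i,W}[c_j=c,\ \sigma_j=\sigma].$$

These are $O(mka^2B)=O(n)$ linear constraints, and every $\mathbf q^s$ satisfies them. By induction they imply the following.

> (∗) If $\pi_1,\dots,\pi_{j-1}$ are the point masses at $s_1,\dots,s_{j-1}$, then $\sigma_j=\sigma_{ij}(s)$ with probability 1 in every block $(i,W)$ with $j\in W$.

The list of linear functions consists of the means of $\pi_1,\dots,\pi_k$.

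*Hypotheses.* Let $j$ be the position of the last nonzero digit of $s$. Put $\bar s_l=s_l$ for $l<j$ and $\bar s_j=s_j-\frac12$. For a record in block $(i,W)$, let $l$ be the smallest position in $W\cap\{1,\dots,j\}$ with $c_l\ne\bar s_l$. The value of $\mathbf u^s$ on this record is

$$\sigma_l\,\sigma_{il}(s)\,\operatorname{sign}(\bar s_l-c_l),$$

multiplied by $1-\beta$ if $l=j$. If there is no such position, the value is 0.

Suppose that $\mathbf d\in K$ satisfies the premise of (∗). Then only the windows containing $j$ contribute to the edge, and

$$\mathbf u^s\cdot\mathbf d=\gamma\big(1-2\,\pi_j[c_j\ge s_j]\big). \tag{9}$$

*Proof of (a).* Let $l\le j$ be the first position with $s'_l\ne\bar s_l$. Then $s'<s$ if and only if $s'_l<\bar s_l$. If $l=j$, the claim follows from (9).

If $l<j$, the windows containing $l$ contribute $\frac ak\operatorname{sign}(\bar s_l-s'_l)$ in total. In any other window the value is either 0 or determined at a position after $l$, and that position does not depend on $i$. By (8), these windows contribute at most $\beta/k\le\beta a/k$ in absolute value.

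*Proof of (b).* By (a), $\mathbf q^s$ is feasible. Let $\mathbf d$ be the minimizer, and suppose inductively that $\pi_1,\dots,\pi_{j-1}$ are the point masses at $s_1,\dots,s_{j-1}$. If $s_j>0$, the constraint for the string $(s_1,\dots,s_j,0,\dots,0)$ is present, and by (9) it forces $c_j\ge s_j$ with probability 1. This is trivially true if $s_j=0$.

Comparison with $\mathbf q^s$ shows that the mean of $\pi_j$ is at most $s_j$. So $\pi_j$ is the point mass at $s_j$. After $k$ steps, (∗) gives $\mathbf d=\mathbf q^s$. □

**Theorem 4.** *There are instances with a weak oracle on which every smoothing rule, with every solver, has $P^t_{\rm LP}<g-\epsilon$ for all $t\le T$, where*

*(a) $T=R^{2/\epsilon-o(1)}$ for fixed $\epsilon\in(0,1]$ and $R\to\infty$;*

*(b) $T=2^{\Omega(R^{1/4})}$ for $\epsilon\le R^{-1/4}$ and large $R$.*

*Proof.* Take parameters in Lemma 7 with $\epsilon/2<\gamma\le\frac35$. Apply Lemma 6 with $\theta=-\gamma$ to the hypotheses $\mathbf u^s$ in increasing order, and append the hypothesis $\mathbf 1$ to the list. The oracle returns the first hypothesis in the list with edge at least $\gamma$. So it has guarantee $\gamma$ on all distributions. Use the lexicographic solver.

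We claim that the received hypotheses always form a prefix of the list. If they do, then by Lemmas 6 and 7(b) the solutions so far are dummy examples followed by an initial segment of the points $\mathbf q^s$. By Lemmas 6(a), 6(b) and 7(a), the next hypothesis in the list has edge at least $\gamma$ on all these solutions and on $\mathbf p^0$. It therefore has edge at least $\gamma$ on every query that a smoothing rule can form. The oracle returns this hypothesis or an old one, which proves the claim.

The prefix grows by at most one hypothesis per iteration. Hence $P^t_{\rm LP}\le-\gamma$ for $t\le B^k$. The gap $2\gamma$ exceeds $\epsilon$, and Lemma 5 extends the conclusion to all solvers.

The construction needs $O(n)$ examples. For (a), fix $a/k$ slightly above $\epsilon/2$, fix a small $\beta$, and take $B$ as large as $R$ allows. Then $B^k=R^{k/a-o(1)}$, and $k/a$ can be arbitrarily close to $2/\epsilon$. For (b), take $a=1$, $B=2$, $\beta=\frac12$ and $k=\lfloor cR^{1/4}\rfloor$ with a small constant $c$. Then $n=O(k^4)$ and $2\gamma=1/k>\epsilon$. □

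Against a strong oracle, we force the rule to solve the same subproblem $\Omega(R)$ times.

**Theorem 5.** *For $\epsilon<\frac14$ and $R\ge60$, there is an instance with a strong oracle on which every smoothing rule, with every solver, needs $\Omega\big(R\min(R,\epsilon^{-2})\big)$ iterations to reach $P^t_{\rm LP}\ge P_{\rm LP}-\epsilon$.*

*Proof.* Let $m=\lfloor R/15\rfloor$. Let $k\ge4$ be the largest power of 4 with $k\le m$ and $k<\frac1{4\epsilon^2}$, and put $\mu=1/\sqrt k$. Let $Q$ be the $k\times k$ Kronecker power of the $4\times4$ matrix $\mathbf 1\mathbf 1^\top-2I$. It is a symmetric sign matrix with $Q^2=kI$ and $Q\mathbf 1=\sqrt k\,\mathbf 1$.

There are $m$ *phase* examples, and $2k$ further examples $(l,\pm)$ with $l\le k$. For $j\le m$ and $i\le k$, hypothesis $(j,i)$ has the following values:

- $\mu/2$ on the phase examples $1,\dots,j$;
- $-\mu$ on the later phase examples;
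- $\mu\pm Q_{il}/2$ on the example $(l,\pm)$.

List the hypotheses by increasing phase $j$, and apply Lemma 6 with $M=0$ and $\theta=0$. The oracle returns the first hypothesis of maximum edge. By Lemma 6(a), its first answer is the one new hypothesis. The lexicographic solver minimizes the mass on the phase examples in the order $m,m-1,\dots,1$.

The average of the $k$ hypotheses of phase $m$ is at least $\mu/2$ on every example. So $P_{\rm LP}\ge\mu/2>\epsilon$.

Let $A_j$ be the set of $i$ for which $(j,i)$ has been received, and let $j^*$ be the first phase with $|A_{j^*}|\le k/9$. This phase exists while $t\le mk/9$, and it never decreases. We show three facts by induction on such $t$:

- no hypothesis of a phase beyond $j^*$ has been received;
- the solutions $\mathbf p^1,\dots,\mathbf p^t$ vanish on the padding and on the phase examples beyond $j^*$;
- $P^t_{\rm LP}=0$.

For $j>j^*$, the hypotheses $(j,i)$ and $(j^*,i)$ have equal edges on $\mathbf p^0$ and on all solutions so far. They therefore tie on the next query, and the oracle does not return $(j,i)$. This preserves the first fact.

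Now update $j^*$ and put $A=A_{j^*}$. Let $\mathbf x=-Q\mathbf 1_A/(k\sqrt{|A|})$, or $\mathbf x=\mathbf 0$ if $A$ is empty. Then $\|\mathbf x\|_1\le1$, and $(Q\mathbf x)_i$ equals $-1/\sqrt{|A|}\le-3\mu$ on $A$ and 0 elsewhere.

Choose a distribution on the examples $(l,\pm)$ in which the mass of $(l,+)$ minus the mass of $(l,-)$ is $x_l$. Average it with the point mass on phase example $j^*$. On the result:

- a hypothesis of an earlier phase has edge at most $\frac12(-\mu+\mu)=0$;
- a received hypothesis of phase $j^*$ has edge at most $\frac12\big(\frac\mu2+\mu-\frac{3\mu}2\big)=0$.

By Lemma 6(c), the value of (1) is 0 and this distribution is optimal. So the lexicographic solution also vanishes beyond phase $j^*$. This completes the induction, and Lemma 5 extends the bound $mk/9$ to all solvers. □

## 6 Comparison of the Two Oracles

Theorems 1 and 4(a) determine the exponent for the weak oracle at every fixed accuracy, for both hard and soft margins. The harmonic rule attains it.

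For the hard margin, Theorems 2 and 5 show that the strong oracle lowers this exponent from $2/\epsilon$ to 1 when $\epsilon<\frac14$ is fixed. At accuracy $\epsilon=1/N$, Theorems 3 and 5 give $\tilde\Theta(N^2)$ iterations with the strong oracle, while Theorem 4(b) gives $2^{\Omega(N^{1/4})}$ with the weak one.

Even with the strong oracle, smoothing has a price. Regularization [20] and cutting plane methods [17] together give $\tilde O(\min(N,\epsilon^{-2}))$ iterations. Theorem 5 shows that in the worst case every smoothing rule loses a factor of about $N$ against this bound.

## 7 Conclusion

Averaging the solutions of an unmodified linear program does give iteration bounds, and the kind of bound depends on the oracle. With a weak oracle, the limit is set by the Hilbert transform, and harmonic weights reach it. With a strong oracle, random weights already give a polynomial bound, and adaptive weights make the dependence on $1/\epsilon$ polylogarithmic. Section 4 uses only that the feasible set is a compact convex subset of the simplex, so its bounds hold for Kelley's method on any such set.

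Two questions about the strong oracle remain open. When $N$ is much larger than $1/\epsilon^2$, the power of $1/\epsilon$ that multiplies $N$ lies between 2 and 6. For large $\nu$, our polynomial upper bounds depend on $N$, while the lower bound depends on $N/\nu$. All our results concern the worst case, and we have not tested the rules experimentally.
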